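# METRIC REGULARITY AND LENGTH-PRESERVING MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In finite dimensions, the distance from a metrically regular mapping to the irregular mappings is the reciprocal of its regularity modulus, and linear perturbations suffice to realize it. We ask what can replace the linear functions when the domain is a locally compact metric space. We consider mappings with locally closed graph and finite-dimensional range, and perturbations $A\varphi$, where $A$ is linear and $\varphi$ is a fixed Lipschitz map into a finite-dimensional normed space. At a point near which there are nonconstant rectifiable curves, the reciprocal formula holds for all such mappings if and only if $\varphi$ asymptotically preserves the lengths of those curves. We then prove that every sub-Riemannian manifold of rank at most $k$ admits a map into $\mathbb R^k$ preserving the lengths of all rectifiable curves. It follows that the number of functions needed for a radius theorem at a point of a sub-Riemannian manifold is exactly the largest rank occurring arbitrarily near that point. Smooth functions suffice if and only if the rank is constant near the point.

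**Key words:** metric regularity, radius theorem, Eckart-Young theorem, Nash embedding, path isometry, sub-Riemannian manifold.

**AMS Subject Classification:** Primary: 49J53; Secondary: 53C17, 30L05.

## 1 Introduction

A solvable system of equations can be made ill-posed by a large enough perturbation. For an invertible matrix $F$, the Eckart-Young theorem says that the size required is $1/\|F^{-1}\|$. The same principle holds for nonlinear and set-valued mappings on $\mathbb R^n$, and even for these it is enough to add linear combinations of the $n$ coordinate functions. Thus $n$ functions, chosen once and for all, detect the conditioning of every problem. We study which functions have this property on other spaces, and how many are needed.

Let $(X,d)$ be a metric space and $Y$ a normed space. A mapping $F:X\rightrightarrows Y$ is *metrically regular at* $\bar x$ *for* $\bar y\in F(\bar x)$ if, for some $\kappa>0$,

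$$d(x,F^{-1}(y))\le\kappa\, d(y,F(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).$$

The infimum of these constants is the *regularity modulus* $\operatorname{reg}F(\bar x|\bar y)$, which is $+\infty$ if there are none. We omit the reference point when it is clear. We write $\operatorname{lip}g(\bar x)$ for the infimum of the Lipschitz constants of $g$ on neighborhoods of $\bar x$. The basic stability estimate goes back to Lyusternik, Graves and Milyutin [5].

**Theorem 1.1.** (Banach lemma, [8, Theorem 5E.1]) *Let $X$ be complete, let $Y$ be a Banach space, and let $\operatorname{gph}F$ be locally closed at $(\bar x,\bar y)$. If $\operatorname{reg}F(\bar x|\bar y)\le\kappa$ and $\operatorname{lip}g(\bar x)\le\mu$ with $\kappa\mu<1$, then*

$$\operatorname{reg}(F+g)(\bar x|\bar y+g(\bar x))\le\frac{\kappa}{1-\kappa\mu}.$$

In finite dimensions the threshold in this estimate is exact.

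**Theorem 1.2.** (radius theorem, [7]) *Let $X$ and $Y$ be finite-dimensional normed spaces and let $\operatorname{gph}F$ be locally closed at $(\bar x,\bar y)$. Then*

$$\inf_{A\in\mathcal L(X,Y)}\{\|A\| : F+A\text{ is not metrically regular at }\bar x\text{ for }\bar y+A\bar x\}=\frac1{\operatorname{reg}F(\bar x|\bar y)}.$$

Extensions of this theorem have mostly allowed all Lipschitz perturbations. Ioffe [12] treated continuous single-valued maps on complete metric spaces, and Gfrerer and Kruger [9] treated set-valued mappings between Asplund spaces. In those results the perturbation is built to fit the mapping. Linear perturbations can be insufficient even in Hilbert space [13].

Dontchev and Lewis [6] raised the question of other metric domains. They proved a radius theorem on Riemannian manifolds by applying Theorem 1.2 after a Nash embedding. Their argument suggests a converse question, which seems not to have been considered: *is something like a Nash embedding necessary for a radius theorem with finitely many parameters?*

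To make this precise, we adopt the following standing assumptions. The metric space $X$ is locally compact, $Y\ne\{0\}$ and $E$ are finite-dimensional normed spaces, and the graph of each mapping $F:X\rightrightarrows Y$ is locally closed at the reference point. Given $\varphi:X\to E$, Lipschitz near $\bar x$, define

$$\operatorname{rad}_\varphi F(\bar x|\bar y)=\inf_{A\in\mathcal L(E,Y)}\{\|A\| : F+A\varphi\text{ is not metrically regular at }\bar x\text{ for }\bar y+A\varphi(\bar x)\}.$$

Every finite-dimensional linear family of Lipschitz perturbations lies in a family $\{A\varphi\}$. Writing $\ell$ for length, put

$$\alpha=\liminf_{\gamma\to\bar x}\frac{\ell(\gamma)}{\ell(\varphi\circ\gamma)},\qquad \beta=\limsup_{\gamma\to\bar x}\frac{\ell(\gamma)}{\ell(\varphi\circ\gamma)}. \tag{1.1}$$

The limits run over nonconstant rectifiable curves in balls shrinking to $\bar x$, provided such curves exist.

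In Section 2 we prove that $\alpha$ and $\beta$ are the least and the greatest values of $\operatorname{rad}_\varphi F\cdot\operatorname{reg}F$, as $F$ ranges over the mappings with finite positive modulus. The answer to the question is therefore yes: $\varphi$ gives a radius theorem exactly when it asymptotically preserves length. It need not be injective or smooth.

Finding the fewest functions for a radius theorem thus becomes a problem in geometry. Gromov [10, §2.4.11] showed that a Riemannian $n$-manifold has a length-preserving map into $\mathbb R^n$, and Kirchheim, Spadaro and Székelyhidi [14] gave a proof by Baire category. For sub-Riemannian $n$-manifolds, Petrunin [19] obtained such maps into $\mathbb R^n$, and Le Donne [16] obtained embeddings into $\mathbb R^{2n+1}$. For a distribution of constant rank $k$, Datta [4] obtained $C^1$ maps into $\mathbb R^{n+k}$, and into $\mathbb R^N$ with $N>k$ under an additional immersion hypothesis.

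In Section 3 we reduce the target dimension to the maximal rank, which is optimal, for every sub-Riemannian manifold. Our maps are required to preserve the lengths of rectifiable curves only; Petrunin's maps have a stronger property that rules out dimensions below $n$. For the Heisenberg group the horizontal projection is a familiar example [19], but in general no such quotient is available.

Section 4 combines the two results into a radius theorem on sub-Riemannian manifolds with the least possible number of functions. It also shows that smooth perturbations fail completely at points where the rank jumps.

## 2 The radius and the lengths of curves

By the standard equivalence between metric regularity of $F$ and the Aubin property of $F^{-1}$ [8, 11], the modulus is the infimum of all $\kappa>0$ with the following property:

$$\begin{gathered}\text{for all }(x,y,z)\text{ near }(\bar x,\bar y,\bar y)\text{ with }y\in F(x),\\ \text{there is }u\in F^{-1}(z)\text{ with }d(u,x)\le\kappa\|z-y\|.\end{gathered} \tag{2.1}$$

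This property is local. We may therefore assume in this section that $X$ is compact, that $\varphi$ has a Lipschitz constant $\Lambda>0$ on $X$, and that $\varphi(\bar x)=0$. Closed balls are denoted by $\mathbb B_a(\cdot)$.

We begin with a lifting argument familiar from the theory of Lipschitz quotients [2].

**Lemma 2.1.** (lifting segments) *Let $\kappa>\operatorname{reg}F(\bar x|\bar y)$ and let $U$ be a neighborhood of $\bar x$. For all $(x,y,z)$ near $(\bar x,\bar y,\bar y)$ with $y\in F(x)$, there is a curve $\gamma:[0,1]\to U$ with Lipschitz constant at most $\kappa\|z-y\|$ such that $\gamma(0)=x$ and $y+t(z-y)\in F(\gamma(t))$ for all $t$.*

**Proof.** Choose $a>0$ so that $\mathbb B_a(\bar x)\subset U$, the set $\operatorname{gph}F\cap(\mathbb B_a(\bar x)\times\mathbb B_a(\bar y))$ is compact, and (2.1) holds on these balls. Let $b=a/(1+2\kappa)$, $x\in\mathbb B_b(\bar x)$ and $y,z\in\mathbb B_b(\bar y)$.

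Divide $[y,z]$ into $2^n$ equal parts and apply (2.1) successively, starting from $x$. This gives preimages of the division points, consecutive ones being at distance at most $2^{-n}\kappa\|z-y\|$. All lie in $\mathbb B_a(\bar x)$. A diagonal subsequence as $n\to\infty$ defines $\gamma$ at the dyadic rationals, with the stated Lipschitz bound. Its continuous extension has the required properties, by compactness. □

In particular, if some neighborhood of $\bar x$ contains no nonconstant rectifiable curve, then every regular mapping has modulus zero. We exclude this trivial case from now on.

**Lemma 2.2.** (lengths control the modulus) *Let $d_1,d_2$ be bi-Lipschitz equivalent to $d$, and let $c>0$. If their lengths satisfy $\ell_1(\gamma)\le c\,\ell_2(\gamma)$ for all rectifiable curves near $\bar x$, then the corresponding moduli satisfy $\operatorname{reg}_1F\le c\operatorname{reg}_2F$.*

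**Proof.** Apply Lemma 2.1 in the metric $d_2$, with $\kappa>\operatorname{reg}_2F$. The point $u=\gamma(1)\in F^{-1}(z)$ satisfies $d_1(u,x)\le\ell_1(\gamma)\le c\kappa\|z-y\|$. □

For $\varepsilon>0$, consider the metric

$$d_\varepsilon(u,x)=\|\varphi(u)-\varphi(x)\|+\varepsilon d(u,x).$$

It is bi-Lipschitz equivalent to $d$, so it has the same regular mappings. The corresponding modulus $\operatorname{reg}_\varepsilon F$ is nondecreasing in $\varepsilon$.

**Proposition 2.3.** (the radius as a limit of moduli) *Let $F$ be metrically regular at $\bar x$ for $\bar y$, and put $\rho=\lim_{\varepsilon\downarrow0}\operatorname{reg}_\varepsilon F$. Then $\operatorname{rad}_\varphi F=1/\rho$. If this value is finite, it is attained by an operator of rank one.*

**Proof.** The map $A\varphi$ is $\|A\|$-Lipschitz for $d_\varepsilon$. Theorem 1.1, applied in that metric, gives $\operatorname{rad}_\varphi F\ge1/\rho$.

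For the converse, fix $r>0$, and let $\mathcal A$ be the compact set of operators of rank at most one and norm at most $r$. Suppose that $F+A\varphi$ is regular for every $A\in\mathcal A$. We shall prove that $\rho\le1/r$.

First we claim that there are $K,a>0$ with the following property. Let $A\in\mathcal A$, let $e\in Y$ be a unit vector, and let $(u,v)\in\operatorname{gph}F$ satisfy $d(u,\bar x)<a$ and $\|v-\bar y\|<a$. Then for all small $t>0$ there is $(u_t,v_t)\in\operatorname{gph}F$ with

$$d(u_t,u)\le Kt,\qquad \|v_t-v+A(\varphi(u_t)-\varphi(u))-te\|\le t/4. \tag{2.2}$$

Indeed, for a single $A_0\in\mathcal A$, property (2.1) for $F+A_0\varphi$ gives this with some constants $K_0,a_0$, and with $0$ in place of $t/4$. The same points serve for every $A$ with $\|A-A_0\|<1/(4K_0\Lambda)$. Finitely many such balls cover $\mathcal A$, which proves the claim.

Decrease $a$ so that $Z=\operatorname{gph}F\cap(\mathbb B_a(\bar x)\times\mathbb B_a(\bar y))$ is compact, and put $c=1/(4K)$. For $\eta>0$, mollifying the norm of $E$ gives a smooth 1-Lipschitz function $p$ with $\|w\|\le p(w)\le\|w\|+\eta$. Given $(x,y)\in Z$ and $z\in Y$, let $(u,v)$ minimize

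$$f(u,v)=\|z-v\|+r\,p(\varphi(u)-\varphi(x))+c\,d(u,x)$$

over $Z$. Comparison with $(x,y)$ gives

$$\|z-v\|+r\|\varphi(u)-\varphi(x)\|+c\,d(u,x)\le\|z-y\|+r\eta. \tag{2.3}$$

Hence $d(u,\bar x)<a$ and $\|v-\bar y\|<a$, provided $\eta$ is small and $(x,y,z)$ lies in a small neighborhood of $(\bar x,\bar y,\bar y)$ that does not depend on $\eta$.

Suppose that $v\ne z$. Apply (2.2) with

$$e=\frac{z-v}{\|z-v\|},\qquad \xi=\nabla p(\varphi(u)-\varphi(x)),\qquad Aw=-r\langle\xi,w\rangle e.$$

Here $\|\xi\|\le1$, so $A\in\mathcal A$. Put $s_t=r\langle\xi,\varphi(u_t)-\varphi(u)\rangle=O(t)$. Then $v_t$ is within $t/4$ of $v+(t+s_t)e$. For small $t$ we therefore have $(u_t,v_t)\in Z$ and

$$\|z-v_t\|\le\|z-v\|-t-s_t+t/4.$$

On passing from $(u,v)$ to $(u_t,v_t)$, the second term of $f$ changes by $s_t+o(t)$, and the third increases by at most $t/4$. Thus $f(u_t,v_t)\le f(u,v)-t/2+o(t)$, contradicting minimality.

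So $v=z$. Letting $\eta\downarrow0$ in (2.3) and using the compactness of $Z$, we obtain $u\in F^{-1}(z)$ with $r\,d_{c/r}(u,x)\le\|z-y\|$. By (2.1), $\rho\le\operatorname{reg}_{c/r}F\le1/r$.

Consequently, for each $r>1/\rho$, some operator of rank at most one and norm at most $r$ destroys regularity. The operators that destroy regularity form a closed set, by Theorem 1.1. Letting $r\downarrow1/\rho$ completes the proof. □

The extremal mappings will be assembled from curves. We write $\operatorname{Lip}\gamma$ for the best Lipschitz constant of $\gamma$.

**Lemma 2.4.** (mappings assembled from curves) *Let $\gamma_j:\mathbb R\to X$ be uniformly Lipschitz curves whose images are pairwise disjoint, avoid $\bar x$, and converge to $\bar x$. Suppose that $\gamma_j$ is constant on each side of a compact interval $I_j$, and that these intervals converge to $\{0\}$. Fix a unit vector $y^*\in Y^*$ and define $F$ by*

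$$F^{-1}(y)=\{\bar x\}\cup\{\gamma_j(\langle y^*,y\rangle):j=1,2,\dots\}.$$

*Then:*

(i) *$F$ has closed graph, and $\operatorname{reg}F(\bar x|0)=\limsup_j\operatorname{Lip}\gamma_j$;*

(ii) *if $\operatorname{Lip}\gamma_j=1$ for all $j$, then $\operatorname{reg}(F+g)(\bar x|0)=1$ for every continuous $g:X\to Y$ with $g(\bar x)=0$ and $\operatorname{Lip}(g\circ\gamma_j)\to0$.*

**Proof.** Closedness follows from the convergence of the images. A point $(x,y)$ of the graph near $(\bar x,0)$ has either $x=\bar x$, or $x=\gamma_j(\langle y^*,y\rangle)$ with $j$ large. Taking $u=\bar x$ or $u=\gamma_j(\langle y^*,z\rangle)$ in (2.1) gives the upper bound in (i).

For the lower bound, choose a unit vector $e$ with $\langle y^*,e\rangle=1$. By repeated bisection, $\operatorname{Lip}\gamma_j$ is approached by difference quotients at arbitrarily close parameters $s,t\in I_j$. The image of $\gamma_j$ has positive distance from $\bar x$ and from the union of the other images. For close parameters it follows that

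$$d(\gamma_j(s),F^{-1}(te))=d(\gamma_j(s),\gamma_j(t)).$$

Since $se\in F(\gamma_j(s))$, this proves (i).

For (ii), put $h_j(t)=t+\langle y^*,g(\gamma_j(t))\rangle$. For large $j$ this is a bi-Lipschitz homeomorphism of $\mathbb R$, with both constants tending to 1, and $h_j(I_j)\to\{0\}$. For $x\neq\bar x$, the inclusion $z\in F(x)+g(x)$ means that $x=\gamma_j(t)$ and $\langle y^*,z\rangle=h_j(t)$ for some $j$ and $t$. Near $\bar x$, therefore, $F+g$ is the mapping assembled from the curves $\gamma_j\circ h_j^{-1}$, and (i) applies. □

We can now identify the range of the product of radius and modulus.

**Theorem 2.5.** (radius and length distortion) *Suppose that every neighborhood of $\bar x$ contains a nonconstant rectifiable curve, and define $\alpha,\beta\in(0,+\infty]$ by (1.1). Every $F$ with $0<\operatorname{reg}F(\bar x|\bar y)<\infty$ satisfies*

$$\alpha\ \le\ \operatorname{rad}_\varphi F(\bar x|\bar y)\cdot\operatorname{reg}F(\bar x|\bar y)\ \le\ \beta,$$

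*and each bound is attained by some such $F$. If $\beta=+\infty$, there is a mapping $F$ with closed graph such that*

$$\operatorname{reg}(F+A\varphi)(\bar x|0)=1\quad\text{for all }A\in\mathcal L(E,Y).$$

**Proof.** The $d_\varepsilon$-length of a rectifiable curve is $\ell_\varepsilon(\gamma)=\ell(\varphi\circ\gamma)+\varepsilon\ell(\gamma)$. If $0<\alpha'<\alpha$, then $\ell_\varepsilon\le(1/\alpha'+\varepsilon)\ell$ near $\bar x$. If $\beta<\beta'<\infty$, then $\ell_\varepsilon\ge\ell/\beta'$ near $\bar x$. Lemma 2.2 now gives

$$\operatorname{reg}F/\beta\le\rho\le\operatorname{reg}F/\alpha,$$

and the two bounds follow from Proposition 2.3.

To prove attainment, take a nonconstant curve $\gamma$ parametrized by arc length, and put $\theta=\ell(\varphi\circ\gamma)/\ell(\gamma)$. Its metric speed is 1 almost everywhere [3, §2.7], so the set of times at which $\gamma=\bar x$ is null. The function $s=\|(\varphi\circ\gamma)'\|$ has mean $\theta$. Hence both $\{s\ge\theta\}$ and $\{s\le\theta\}$ have positive measure. Let $S$ be one of these sets.

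Given $\delta\in(0,1)$, restrict $\gamma$ to a short interval on which it avoids $\bar x$ and which meets $S$ in positive measure. Reparametrize this arc to have speed 1 on $S$ and speed $\delta$ off $S$. If the interval is short enough, the new parameter interval can be taken inside $[0,\delta]$. Extend the arc by constants. The resulting curve $\tilde\gamma$ has $\operatorname{Lip}\tilde\gamma=1$, and

$$\operatorname{Lip}(\varphi\circ\tilde\gamma)\ge\theta\ \text{ if }S=\{s\ge\theta\},\qquad \operatorname{Lip}(\varphi\circ\tilde\gamma)\le\max\{\theta,\Lambda\delta\}\ \text{ if }S=\{s\le\theta\}.$$

Carry this out for a sequence of curves converging to $\bar x$, with $\delta\to0$. Use the first choice of $S$ with $\theta\to1/\alpha$, or the second with $\theta\to1/\beta$. Along a subsequence the resulting curves $\gamma_j$ have disjoint images.

Lemma 2.4(i), applied in the metrics $d$ and $d_\varepsilon$, gives a mapping with $\operatorname{reg}F=1$ and $\rho=\limsup_j\operatorname{Lip}(\varphi\circ\gamma_j)$. Thus $\rho\ge1/\alpha$ in the first case and $\rho\le1/\beta$ in the second, which proves attainment. If $\beta=+\infty$, then in the second case $\operatorname{Lip}(\varphi\circ\gamma_j)\to0$, and Lemma 2.4(ii) applies to every $g=A\varphi$. □

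**Corollary 2.6.** (which maps give a radius theorem) *Under the assumptions of Theorem 2.5, the equality*

$$\operatorname{rad}_\varphi F(\bar x|\bar y)=\frac1{\operatorname{reg}F(\bar x|\bar y)} \tag{2.4}$$

*holds for all $F$ if and only if $\ell(\varphi\circ\gamma)/\ell(\gamma)\to1$ as $\gamma\to\bar x$.*

**Proof.** If the modulus is $+\infty$, both sides of (2.4) vanish. If it is zero, both are infinite, by Theorem 1.1. The remaining mappings are covered by Theorem 2.5. □

Measuring perturbations by $\|A\|$ rather than by their Lipschitz modulus loses no generality. Let $V$ be a finite-dimensional space of real Lipschitz functions vanishing at $\bar x$, on which $\operatorname{lip}(\cdot)(\bar x)$ is a norm. Take $E=V^*$, and let $\varphi(x)$ be evaluation at $x$. Then $\langle y^*,A\varphi\rangle=A^*y^*\in V$. Since $Y$ is finite-dimensional,

$$\operatorname{lip}(A\varphi)(\bar x)=\max_{\|y^*\|\le1}\operatorname{lip}(A^*y^*)(\bar x)=\|A\|.$$

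Corollary 2.6 contains Theorem 1.2, with $\varphi$ the identity. It also applies to any subset of $\mathbb R^n$ whose intrinsic metric is locally compact, with $\varphi$ the inclusion. On a Euclidean polyhedron of dimension $n$, it shows that $n$ functions suffice, by the theorem of Zalgaller, Krat and Akopyan that such a polyhedron has a length-preserving map into $\mathbb R^n$ [19, Corollary 1.4].

## 3 Length-preserving maps on sub-Riemannian manifolds

Let $M$ be a connected smooth manifold of positive dimension. Let $V_1,\dots,V_m$ be smooth vector fields whose iterated brackets span every tangent space. Put

$$\sigma_xu=\sum_iu_iV_i(x)\quad(u\in\mathbb R^m),\qquad H_x=\sigma_x(\mathbb R^m),\qquad |v|_x=\min\{|u|:\sigma_xu=v\}.$$

The *rank* at $x$ is $k(x)=\dim H_x$; it may vary with $x$. A curve is *admissible* if $\gamma'=\sigma_\gamma u$ for a bounded measurable control $u$. The distance $d$ is the infimum of $\int|\gamma'|_\gamma$ over admissible curves joining two points.

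We use the following standard facts [1, Chapter 3]. Every sub-Riemannian structure, and in particular every Riemannian one, has this form. The distance induces the manifold topology. The curves that are Lipschitz for $d$ are the admissible ones, and their metric speed is $|\gamma'|_\gamma$ almost everywhere.

For a differentiable map $f$, write $Df(x)=df_x\circ\sigma_x$. Call $f:M\to\mathbb R^N$ *short* if it is smooth and $\|Df(x)\|<1$ for every $x$. Short maps are 1-Lipschitz.

For a compact set $K\subset M$, let $\Gamma_K$ be the compact set of 1-Lipschitz curves $[0,1]\to K$. For continuous $f$, define the *defect*

$$\Delta_K(f)=\max_{\gamma\in\Gamma_K}\big[d(\gamma(0),\gamma(1))-\ell(f\circ\gamma)\big].$$

Length is lower semicontinuous under uniform convergence. The maximum therefore exists, and $\Delta_K$ is upper semicontinuous for uniform convergence on $K$.

Our plan is to make the defect small by adding coordinates, and then to remove those coordinates one at a time. The Baire category scheme and the two-slope folding follow [10, 14]. Approximation by Riemannian metrics is used as in [16, 19]. The additional point is that a coordinate can be folded away as soon as the number of coordinates exceeds the rank, even where the rank varies.

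**Lemma 3.1.** (adding coordinates) *Let $f:M\to\mathbb R^N$ be short, let $K$ be compact, and let $\delta>0$. There are an integer $p$ and a smooth map $\psi:M\to\mathbb R^p$ such that $(f,\psi)$ is short and $\Delta_K(f,\psi)<\delta$.*

**Proof.** Fix an auxiliary Riemannian norm $\|\cdot\|_0$. Choose a smooth positive function $\eta$ with $\|Df(x)\|^2+\eta(x)\|df_x\|_0^2<1$ for all $x$. Let $g_n$ be the Riemannian metric whose dual quadratic form is

$$g_n^*(\xi)=|\sigma_x^*\xi|^2+n^{-1}\eta(x)\|\xi\|_0^2.$$

For each unit vector $\nu\in\mathbb R^N$ we have $g_n^*(d\langle\nu,f\rangle)<1$. Hence $g_n-|df|^2$ is a Riemannian metric. Since $g_n^*(\xi)>|\sigma_x^*\xi|^2$ for $\xi\ne0$, we also have $g_n(\sigma_xu)<|u|^2$ for $u\ne0$. Finally, for $v\in H_x$,

$$g_n(v)=\sup_\xi\{2\langle\xi,v\rangle-g_n^*(\xi)\}\ \uparrow\ \sup_\xi\{2\langle\xi,v\rangle-|\sigma_x^*\xi|^2\}=|v|_x^2. \tag{3.1}$$

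By monotone convergence, the $g_n$-length of each $\gamma\in\Gamma_K$ increases to $\ell(\gamma)$. The open sets

$$\{\gamma\in\Gamma_K: d(\gamma(0),\gamma(1))-\ell_{g_n}(\gamma)<\delta\}$$

therefore increase and cover $\Gamma_K$, so one of them equals $\Gamma_K$. For this $n$, the Nash embedding theorem [18] provides a smooth $\psi$ with $|d\psi|^2=g_n-|df|^2$. The map $(f,\psi)$ induces $g_n$ and has the required properties. □

**Lemma 3.2.** (removing a coordinate) *Suppose that $k(x)\le N$ for all $x$. Let $\Phi=(f,\psi):M\to\mathbb R^N\times\mathbb R$ be short, with $\Delta_K(\Phi)<\delta$. Then $f$ is a uniform limit of short maps $\tilde f:M\to\mathbb R^N$ with $\Delta_K(\tilde f)<\delta$.*

**Proof.** Let $K'$ be a compact neighborhood of $K$. Choose $\varepsilon>0$ such that $\|D\Phi\|\le1-3\varepsilon$ on $K'$ and $\Delta_K(\Phi)+2\varepsilon<\delta$. Call $z\in\mathbb R^N$ *good at* $x$ if

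$$\Big|\,\big|Df(x)u+(D\psi(x)u)z\big|-|D\Phi(x)u|\,\Big|<\varepsilon\quad\text{for all unit }u\in\mathbb R^m.$$

For fixed $z$, this is an open condition on $x$.

*Step 1: at each $x$, the origin is a convex combination of two good vectors.* The linear map $D\Phi(x)$ factors through $H_x$, so it is not onto $\mathbb R^{N+1}$. Hence there is a nonzero pair $(\nu,c)\in\mathbb R^N\times\mathbb R$ with

$$\langle\nu,Df(x)u\rangle=c\,D\psi(x)u\quad\text{for all }u.$$

If $\nu=0$, then $D\psi(x)=0$, and $z=0$ is good. Otherwise normalize so that $|\nu|=1$. Then

$$\big|Df(x)u+s(D\psi(x)u)\nu\big|^2=|Df(x)u|^2+(s^2+2cs)(D\psi(x)u)^2.$$

The equation $s^2+2cs=1$ has roots $s_-<0<s_+$, and the vectors $s_\pm\nu$ are good.

*Step 2: folding.* Cover $K$ by finitely many open subsets of $K'$, on each of which one pair from Step 1 remains good. Take a subordinate partition of unity on $K$, and split each of its functions according to the corresponding convex combination. We obtain vectors $z_1,\dots,z_q$ and smooth functions $\theta_i\ge0$, supported in $K'$, such that $z_i$ is good wherever $\theta_i>0$, and

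$$\sum_i\theta_iz_i=0,\qquad \sum_i\theta_i\le1,\qquad \sum_i\theta_i=1\ \text{ on }K.$$

Put $t_0=0$ and $t_i=\theta_1+\dots+\theta_i$, and define

$$G(x,t)=\sum_i\big(\min\{t,t_i(x)\}-\min\{t,t_{i-1}(x)\}\big)z_i\qquad(0\le t\le1).$$

Since $G(x,0)=G(x,1)=0$, we can extend $G$ with period 1 in $t$. It is bounded, Lipschitz in both variables, and zero for $x\notin K'$. Its derivative in $t$ is $z_i$ on $(t_{i-1}(x),t_i(x))$ and zero on $(t_q(x),1)$. Below, $C$ denotes a sufficiently large constant depending only on the $\theta_i$ and $z_i$. For $\lambda\ge C/\varepsilon$, set

$$f_\lambda(x)=f(x)+\lambda^{-1}G(x,\lambda\psi(x)).$$

The set $K$ is covered by finitely many sets of the form

$$\{x\in K: t_{i-1}(x)\le\lambda\psi(x)-n<t_i(x)\},\qquad n\in\mathbb Z.$$

On such a set $z_i$ is good, and $f_\lambda$ agrees with the smooth map

$$f+\psi z_i+\lambda^{-1}\Big(\sum_{j<i}\theta_jz_j-(n+t_{i-1})z_i\Big).$$

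The derivative $D$ of this map is within $C/\lambda\le\varepsilon$ of $u\mapsto Df\,u+(D\psi\,u)z_i$. Two Lipschitz functions of a real variable have equal derivatives almost everywhere on the set where they agree. Consequently every $\gamma\in\Gamma_K$ satisfies

$$|(f_\lambda\circ\gamma)'|\ge|(\Phi\circ\gamma)'|-2\varepsilon\quad\text{almost everywhere}.$$

It follows that $\Delta_K(f_\lambda)\le\Delta_K(\Phi)+2\varepsilon<\delta$.

*Step 3: smoothing.* Let $G_\tau$ be the convolution of $G$, in $t$ alone, with a smooth probability density supported in $[-\tau,\tau]$. This function is smooth in $(x,t)$. Indeed, if $\omega$ is the periodized density, then $\int_0^1\min\{s,a\}\,\omega(t-s)\,ds$ is smooth in $(a,t)\in[0,1]\times\mathbb R$. Put

$$\tilde f(x)=f(x)+\lambda^{-1}G_\tau(x,\lambda\psi(x)).$$

The derivative $D$ of $G_\tau$ in $x$ has norm at most $C$. The vector $\partial_tG_\tau(x,t)$ is a convex combination of $0$ and of vectors that are good at $x$. Since also $|Df\,u|\le|D\Phi\,u|$, convexity of the norm gives

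$$\|D\tilde f\|\le\|D\Phi\|+\varepsilon+C/\lambda\le1-\varepsilon\quad\text{on }K'.$$

Outside $K'$ we have $\tilde f=f$. Thus $\tilde f$ is short.

As $\tau\downarrow0$, $\tilde f$ converges uniformly to $f_\lambda$. By upper semicontinuity, $\Delta_K(\tilde f)<\delta$ for small $\tau$. Finally, $|\tilde f-f|\le\lambda^{-1}\sup|G|$, and $\lambda$ can be arbitrarily large. □

**Theorem 3.3.** (length-preserving maps in the dimension of the rank) *If a sub-Riemannian manifold $M$ has rank at most $k$ at every point, then there is a 1-Lipschitz map $\varphi:M\to\mathbb R^k$ such that $\ell(\varphi\circ\gamma)=\ell(\gamma)$ for every rectifiable curve $\gamma$.*

**Proof.** Let $\mathcal S$ be the closure of the short maps $M\to\mathbb R^k$ under locally uniform convergence. It is a nonempty, completely metrizable space of 1-Lipschitz maps. For compact $K$ and $\delta>0$, the set $\{f\in\mathcal S:\Delta_K(f)<\delta\}$ is open.

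This set is also dense. Given a short map $f$, add $p$ coordinates by Lemma 3.1. Then apply Lemma 3.2 with $N=k+p-1,\dots,k$ in turn. Each application keeps the defect below $\delta$ and changes the first $k$ coordinates arbitrarily little.

Baire's theorem, applied to a compact exhaustion of $M$ and a sequence $\delta\downarrow0$, gives $\varphi\in\mathcal S$ with $\Delta_K(\varphi)\le0$ for every compact $K$. Thus the image of any curve of length at most 1 is at least as long as the distance between the endpoints of that curve. Summing over fine partitions of a rectifiable curve $\gamma$ gives $\ell(\varphi\circ\gamma)\ge\ell(\gamma)$. The reverse inequality holds because $\varphi$ is 1-Lipschitz. □

For example, every contact sub-Riemannian 3-manifold maps into the plane with the lengths of all rectifiable curves preserved. Lemma 4.1 below shows that the target dimension cannot be smaller than the maximal rank.

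## 4 A radius theorem on sub-Riemannian manifolds

Fix $\bar x\in M$, and let $\bar k$ be the largest rank attained in every neighborhood of $\bar x$. The rank is lower semicontinuous, so it is constant near $\bar x$ exactly when $\bar k=k(\bar x)$. We first identify two obstructions to a radius theorem.

**Lemma 4.1.** (too few functions) *If $\varphi:M\to E$ is Lipschitz near $\bar x$ and $\dim E<\bar k$, then $\beta=+\infty$.*

**Proof.** Every neighborhood of $\bar x$ contains a small coordinate ball $U$ on whose closure $\varphi$ is Lipschitz and $\bar k$ of the vector fields, say $V_1,\dots,V_{\bar k}$, are independent. For a unit vector $a\in\mathbb R^{\bar k}$, put $V_a=\sum_ia_iV_i$. There is $c>0$ such that $c\le|V_a(x)|_x\le1$ for all $x\in U$ and all $a$.

The map $\varphi$ is Lipschitz along the integral curves of $V_a$. In flow-box coordinates, Fubini's theorem shows that its derivative $V_a\varphi$ along these curves exists almost everywhere and represents the distributional derivative. Hence, for each $a$,

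$$V_a\varphi=\sum_ia_iV_i\varphi\quad\text{almost everywhere in }U.$$

Fix $\theta>0$ and a countable dense set of unit vectors $a$. Since $\dim E<\bar k$, the vectors $V_i\varphi(x)$ are linearly dependent. So for almost every $x$, one of the chosen $a$ satisfies $\|V_a\varphi(x)\|<\theta$. For some $a$ this inequality therefore holds on a set of positive measure, and hence for a set of times of positive measure on some integral curve of $V_a$. A short arc $\gamma$ of that curve around a Lebesgue point has $\ell(\gamma)/\ell(\varphi\circ\gamma)>c/\theta$. As $\theta$ is arbitrary, the result follows. □

**Lemma 4.2.** (jumps in the rank) *If $\bar k>k(\bar x)$, there is a mapping $F:M\rightrightarrows Y$ with closed graph such that $\operatorname{reg}(F+g)(\bar x|g(\bar x))=1$ for every $C^1$ map $g:M\to Y$.*

**Proof.** Choose $x_j\to\bar x$ with $k(x_j)>k(\bar x)$. By counting dimensions, there is a unit vector

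$$u_j\in(\ker\sigma_{x_j})^\perp\cap\ker\sigma_{\bar x}.$$

Let $\gamma_j$ solve $\gamma'=\sigma_\gamma u_j$ with $\gamma(0)=x_j$, on an interval of length at most $1/j$ on which it avoids $\bar x$. Extend it by constants.

The speed $|\sigma_xu_j|_x$ is at most 1 everywhere and equals 1 at $x_j$. By (3.1), it is lower semicontinuous in $x$. Hence $\operatorname{Lip}\gamma_j=1$. On the other hand, $Dg(\bar x)u_j=0$, so on the interval of definition

$$(g\circ\gamma_j)'=\big(Dg(\gamma_j)-Dg(\bar x)\big)u_j,$$

which tends to zero uniformly. Pass to a subsequence with disjoint images, chosen independently of $g$, and apply Lemma 2.4(ii) to $g-g(\bar x)$. □

We now put the pieces together.

**Theorem 4.3.** (radius theorem on sub-Riemannian manifolds) *Let $M$ be a sub-Riemannian manifold, let $Y\ne\{0\}$ be a finite-dimensional normed space, and let $\bar k$ be the largest rank attained in every neighborhood of $\bar x\in M$.*

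(i) *There is a Lipschitz map $\varphi$ from a neighborhood of $\bar x$ into $\mathbb R^{\bar k}$ such that*

$$\operatorname{rad}_\varphi F(\bar x|\bar y)=\frac1{\operatorname{reg}F(\bar x|\bar y)}$$

*for every $F:M\rightrightarrows Y$ whose graph is locally closed at $(\bar x,\bar y)$. When this value is finite and positive, it is attained by a rank-one operator $A$ with $\operatorname{lip}(A\varphi)(\bar x)=\|A\|$. If the rank is at most $k$ throughout $M$, a single map into $\mathbb R^k$ serves at all points.*

(ii) *For every map $\varphi$, Lipschitz near $\bar x$, into a normed space of dimension less than $\bar k$, there is a mapping $F$ with closed graph such that all the mappings $F+A\varphi$ have modulus 1 at $\bar x$ for $A\varphi(\bar x)$.*

(iii) *If the rank is constant near $\bar x$, the map in (i) can be chosen smooth near $\bar x$. Otherwise there is a mapping with closed graph whose modulus remains 1 under every $C^1$ perturbation.*

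**Proof.** Apply Theorem 3.3 to a connected open neighborhood of $\bar x$ on which the rank is at most $\bar k$. Its sub-Riemannian distance agrees with $d$ near $\bar x$. Corollary 2.6 gives the equality in (i), and Proposition 2.3 gives the rank-one operator. Since $\operatorname{lip}\varphi(\bar x)\le1$, we have $\operatorname{lip}(A\varphi)(\bar x)\le\|A\|$. The reverse inequality follows from Theorem 1.1, because $A\varphi$ destroys regularity. For the last assertion of (i), apply Theorem 3.3 to $M$ itself.

Part (ii) follows from Lemma 4.1 and Theorem 2.5.

If the rank is constant near $\bar x$, then the spaces $H_x$ form a subbundle there, with a continuous norm. Choose a smooth $\varphi$ whose differential maps $H_{\bar x}$ isometrically onto $\mathbb R^{\bar k}$. Then $|d\varphi_xv|/|v|_x\to1$ as $x\to\bar x$, uniformly over nonzero $v\in H_x$. Hence $\alpha=\beta=1$ and $\operatorname{lip}\varphi(\bar x)=1$, and the proof of (i) applies. The other case of (iii) is Lemma 4.2. □

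Together with Theorem 1.1, part (i) shows that the radius under arbitrary Lipschitz perturbations is also $1/\operatorname{reg}F$. For Riemannian manifolds this is the radius equality of [6].

The mappings constructed for (ii) and (iii) are set-valued and have many empty values. The failure in (iii), however, already occurs for a simple algebraic equation.

**Example 4.4.** The Grushin plane is $\mathbb R^2$ with the fields $V_1=\partial_1$ and $V_2=x_1\partial_2$. Consider

$$F(x)=\{t\in\mathbb R: x_2=tx_1\},$$

and let $g$ be any real $C^1$ function with $g(0)=0$. For fixed $x_1$, the curve $t\mapsto(x_1,tx_1)$ is 1-Lipschitz and passes through $F^{-1}(t)$ at time $t$. Along it, $t+g$ has derivative $1+x_1\partial_2g$, which tends to 1 at the origin. By (2.1), $\operatorname{reg}(F+g)(0|0)\le1$.

Where $x_1\ne0$, the mapping $F+g$ is the $C^1$ function $x_2/x_1+g$, and

$$D(F+g)=\big(\partial_1g-x_2/x_1^2,\ 1+x_1\partial_2g\big).$$

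As $x\to0$ along the curve $x_2=x_1^2\,\partial_1g(0)$, the values of this function tend to 0 and $\|D(F+g)\|\to1$. The moduli at these points therefore tend to 1, so $\operatorname{reg}(F+g)(0|0)=1$. No $C^1$ perturbation changes the modulus at all. By Theorem 4.3(i), a Lipschitz perturbation of modulus 1 destroys regularity.

Smoothness has a cost on Riemannian manifolds too, if one family must serve at every point. Let $M$ be a compact Riemannian $n$-manifold without boundary. By Theorem 4.3, $n$ Lipschitz functions suffice. For a $C^1$ map $\varphi:M\to\mathbb R^N$, the numbers $\alpha$ and $\beta$ are the reciprocals of the largest and smallest values of $|d\varphi_{\bar x}v|$ over unit vectors $v$. So $\varphi$ gives the radius theorem at every point exactly when it is an isometric immersion.

By the Nash-Kuiper theorem [15, 17], if $M$ immerses in $\mathbb R^N$ with $N>n$, then it has a $C^1$ isometric immersion there. The least number of $C^1$ functions that give the radius theorem throughout $M$ is therefore the least dimension of a Euclidean space in which $M$ can be immersed, and this always exceeds $n$.
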